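# The phase diagrams of the power-law dynamic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power-law dynamic is an SDE with linear drift and quadratic noise covariance that models stochastic gradient descent near a minimum. Chen, Du, Ma and Meng proved that it is ergodic at small learning rates. We determine what can happen at the other learning rates. In dimension at least three, finitely many critical learning rates cut the half line into ergodic and transient intervals, of which the first is ergodic and the last is transient. Our main result is that there is no further restriction: the critical learning rates, and the type of every interval between them, can be prescribed exactly. For the discretized dynamic, ergodicity and transience can be prescribed on any two disjoint compact sets of learning rates.

**Keywords:** stochastic gradient descent · power-law dynamic · ergodicity · Lyapunov exponent

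## 1 Introduction

Deep neural networks are trained by stochastic gradient descent (SGD) and its variants, and the success of training depends on the learning rate. When a run diverges, the usual remedy is to lower it. Behind this remedy is the picture of a single threshold, with stability below and divergence above.

A common way to study SGD is to replace it by a stochastic differential equation (SDE) [12]. Meng et al. [14] proposed an SDE whose noise covariance is quadratic in the state, and named it the power-law dynamic. Chen, Du, Ma and Meng [1] proved by coupling that it is ergodic when the learning rate is below an explicit bound. It is natural to try to raise their bound until it becomes necessary and sufficient.

Several results suggest a monotone dependence on the learning rate. For least squares with rotation invariant data, the tail index decreases with the learning rate as long as it exceeds one [6, 2]. The tail index bounds of Jiao and Keller-Ressel [8] for a related diffusion are also decreasing. On the other hand, Meterez et al. [15] note that the almost sure stability region of discrete SGD, unlike the mean square one, is not monotone.

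Outside machine learning, Mallick and Marcq [13] found an oscillator whose stability changes twice as the noise grows. The closest earlier result known to us is by Lawley, Mattingly and Reed [11]. They built randomly switched linear systems with at least any given number of stability transitions, as direct sums of planar systems with separated time scales. Their construction fixes neither the number nor the positions of the transitions. It is also unavailable here, because one scalar factor multiplies the noise of all coordinates.

In this paper we find all phase diagrams of power-law dynamics of dimension at least three. In particular, *a set of learning rates is the ergodic set of such a dynamic if and only if it is a finite union of bounded open intervals, one of which starts at zero.* So no improvement of the bound in [1] can characterize ergodicity.

Section 2 recalls the model and derives the necessary condition by a classical method. Section 3 introduces a family of nearly critical dynamics. We estimate their Lyapunov exponent at small learning rates in Section 4 and at large ones in Section 5. Section 6 proves the main result, Theorem 5, and Section 7 passes to the discretization.

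## 2 Background and preliminaries

### 2.1 Background in machine learning

Let $v\in\mathbb R^d$ be the displacement of the parameters from a local minimum with Hessian $H$. In the model of [1], the gradient noise is Gaussian with covariance $C(v)=\Sigma_g(1+v^T\Sigma_Hv)$. Here $H,\Sigma_g,\Sigma_H$ are symmetric positive definite matrices. SGD with learning rate $\eta$ becomes
$$v_{k+1}=v_k-\eta Hv_k+\eta\sqrt{C(v_k)}\,\xi_k,\tag{2.1}$$
with independent standard Gaussian vectors $\xi_k$. The *power-law dynamic* is
$$dv_t=-Hv_t\,dt+\sqrt{\eta C(v_t)}\,dB_t.\tag{2.2}$$

This diffusion is elliptic, so it is positive recurrent, null recurrent or transient. In the first case we call it *ergodic*. It then has a unique stationary distribution, which attracts every initial law. In the other two cases it has no stationary distribution.

The sufficient condition for ergodicity in [1, Section 4] is $\eta<h_{min}/(d^2g_{max}^2\operatorname{tr}\Sigma_H)$. Here $h_{min}$ is the least eigenvalue of $H$, and $g_{max}$ is the largest entry of $\sqrt{\Sigma_g}$ in an eigenbasis of $H$.

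### 2.2 Preliminaries on the Lyapunov exponent

It is convenient to allow arbitrary linear coordinates. We describe a dynamic by a diagonalizable matrix $M$ with positive eigenvalues, a positive definite matrix $\Gamma$, and a positive definite quadratic form $q$. In an eigenbasis of $M$, these become $H$, $\Sigma_g$ and $v^T\Sigma_Hv$.

Put $\beta=1/\eta$, $D=\sum\Gamma_{ij}\partial_i\partial_j$ and $\mathcal B=-Mx\cdot\nabla$. The generator, divided by $\eta$, is
$$\mathcal A_\beta=\mathcal L_\beta+\tfrac12D,\qquad\text{where}\quad \mathcal L_\beta=\tfrac12qD+\beta\mathcal B.$$

Let $d\ge2$. We identify functions on the unit sphere with functions that are homogeneous of degree zero. For each real $\beta$, the operator $\mathcal L_\beta$ generates an elliptic diffusion on the sphere. Let $\mu_\beta$ be its invariant probability, so that $\mu_\beta(\mathcal L_\beta f)=0$ for every $C^2$ function $f$ on the sphere.

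Call $\Phi$ *logarithmic* if $\Phi-\log|x|$ is a smooth function on the sphere. The Lyapunov exponent
$$\lambda(\beta)=\mu_\beta(\mathcal L_\beta\Phi)\tag{2.3}$$
is the same for all logarithmic $\Phi$.

The map $(u,a)\mapsto a-\mathcal L_\beta u$ is an isomorphism from $(C^{2,1/2}/\mathbb R)\times\mathbb R$ onto $C^{0,1/2}$ on the sphere, and it is polynomial in $(\beta,M,\Gamma,q)$. Apply its inverse to $\mathcal L_\beta\log|x|$. This gives a logarithmic $\Phi_\beta$ with $\mathcal L_\beta\Phi_\beta=\lambda(\beta)$, and shows that $\lambda$ is real analytic in $(\beta,M,\Gamma,q)$.

The next theorem is an application of Khasminskii's method [9]; see also [3] for scale invariant diffusions.

**Theorem 1.** *(i) The dynamic is ergodic, null recurrent or transient according as $\lambda(1/\eta)$ is negative, zero or positive.*

*(ii) Let $d\geq3$. There are $m\ge1$ and $0<\eta_1<\dots<\eta_m$ such that the dynamic is ergodic on $(0,\eta_1)$, null recurrent at each $\eta_i$, and transient on $(\eta_m,\infty)$. On each interval $(\eta_i,\eta_{i+1})$ it is either ergodic throughout or transient throughout.*

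*Proof.* (i) Write $\Phi=\Phi_\beta$. Since $x\cdot\nabla\Phi=1$, the function $s=(1+q)\nabla\Phi^T\Gamma\nabla\Phi$ lies between two positive constants on $\{|x|\ge1\}$. We have
$$\mathcal A_\beta f(\Phi)=f'(\Phi)\big(\lambda+O(|x|^{-2})\big)+\tfrac12f''(\Phi)s.$$
If $\lambda\ne0$, take $a$ with $a\lambda<0$ and $|a|<1$ small. Then, for some $c,R>0$,
$$V=e^{a\Phi}\quad\text{satisfies}\quad\mathcal A_\beta V\le-cV\quad\text{for }|x|\ge R.\tag{2.4}$$
If $\lambda<0$, then $V\to\infty$ at infinity, which gives positive recurrence. If $\lambda>0$, then $V\to0$, which gives transience. These are the usual Lyapunov criteria [10, Chapters 3 and 4].

Let $\lambda=0$. Outside a ball, $\Phi-e^{-\Phi}$ is superharmonic and tends to infinity, so the dynamic is recurrent. Also, $\Psi=\Phi+e^{-\Phi}$ is subharmonic there, and its martingale part has bounded diffusion coefficient. If the hitting time of the ball had finite mean, optional stopping would bound $\Psi(x)$ by the maximum of $\Psi$ on the boundary. This fails for large $x$, so the recurrence is null.

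(ii) For a positive definite quadratic form $V$, taking $\Phi=\frac12\log V$ in (2.3) gives
$$\lambda(\beta)\le\tfrac12\mu_\beta(\mathcal L_\beta V/V).\tag{2.5}$$
In an eigenbasis of $M$, the choice $V=|x|^2$ shows that $\lambda(\beta)<0$ for large $\beta$. For $V=x^T\Gamma^{-1}x$ we have $\mathcal L_0(\frac12\log V)=(d-2)q/(2V)$, so $\lambda(0)>0$. Hence the analytic function $\lambda$ has a finite, nonempty set of positive zeros. ∎

## 3 A family of nearly critical dynamics

In this section we construct the examples. We start from a planar dynamic whose exponent vanishes to third order as its drift tends to zero. We then couple it weakly to faster coordinates, whose effect on the exponent is of the same order.

Write $y=(r\cos\theta,r\sin\theta)\in\mathbb R^2$, and set
$$A=\begin{pmatrix}-5&42\\-7&30\end{pmatrix},\qquad q_0=y_1^2+36y_2^2,\qquad w=\frac{5y_1^2-35y_1y_2-30y_2^2}{q_0}.$$
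The eigenvalues of $A$ are $9$ and $16$. The field $b=-Ay$ satisfies $b\cdot y=q_0w$ and $b\cdot(-y_2,y_1)=q_0(w+2)$. Thus
$$b\cdot\nabla=\frac{q_0}{r^2}\big(w\,r\partial_r+(w+2)\partial_\theta\big).\tag{3.1}$$

We write $\langle\cdot\rangle$ for the mean over the unit circle, and a prime for $\partial_\theta$ there. On the circle, $q_0=\frac14|7-5e^{2i\theta}|^2$ and $q_0w=-\frac{25}2+\frac{35}2(\cos2\theta-\sin2\theta)$. Summing geometric series gives
$$\langle1/q_0\rangle=\tfrac16,\qquad w=2\sum_{k\ge1}(5/7)^k(\cos2k\theta-\sin2k\theta).\tag{3.2}$$
In particular $\langle w\rangle=0$. Define $W$ by $W'=w$ and $\langle W\rangle=0$.

Let $\mathcal H_k$ be the space of smooth functions on $\mathbb R^2\setminus\{0\}$ with $g(sy)=s^{-k}g(y)$ for all real $s\neq0$. We identify them with their restrictions to the circle, where $\Delta g=g''+k^2g$. Put $\mathcal H_2^0=\{g\in\mathcal H_2:\langle g\rangle=0\}$, and
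$$\psi_*=w/r^2\in\mathcal H_2^0,\qquad f_*=y_2\psi_*\in\mathcal H_1.$$

**Lemma 1.** *(i) For $\tau>0$ there are a number $\ell(\tau)<0$ and a smooth function $u_\tau(\theta)$, both depending smoothly on $\tau$, such that*
$$(\tfrac12q_0\Delta+\tau b\cdot\nabla)(\log r+u_\tau)=\tau\ell(\tau)\,q_0/r^2.$$

*(ii) For $\gamma>0$, the operator $\gamma-\frac12q_0\Delta$ has an inverse $R_\gamma$ on $\mathcal H_1$ and on $\mathcal H_2^0$. For every $k$, it satisfies $\|R_\gamma f\|_{C^k}\le C_k\gamma^{-1}\|f\|_{C^{k+2}}$.*

*(iii) The function $G(\gamma)=\langle f_*R_\gamma f_*\rangle$ has the form*
$$G(\gamma)=\sum_{k\ge0}\frac{a_k}{\gamma+\nu_k},\qquad0=\nu_0<\nu_1<\cdots,\qquad\sum_k|a_k|<\infty,$$
*and $a_k\ne0$ for some $k\geq1$.*

*Proof.* (i) By (3.1), the equation is $\frac12u''+\tau(w+2)u'=\tau(\ell-w)$. It is solvable for $\ell=\langle w\varrho\rangle$, where $\varrho>0$ is the invariant density of the operator on the left, normalized by $\langle\varrho\rangle=1$.

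The flux $j=\tau(w+2)\varrho-\frac12\varrho'$ is constant. Averaging gives $j=\tau(\ell+2)$. Dividing by $\varrho$ before averaging gives $j\langle1/\varrho\rangle=2\tau$. Since $w$ is not constant, neither is $\varrho$. Hence $\langle1/\varrho\rangle>1$ and $\ell<0$. (This is the classical fact that a periodic potential slows down a drifting Brownian particle [17, Chapter 11].)

(ii) On $\mathcal H_1$ and on $\mathcal H_2$, the operator $\mathcal T=\frac12q_0\Delta$ is essentially self-adjoint in $L^2(d\theta/q_0)$, with compact resolvent. It is nonpositive on $\mathcal H_1$, which contains only odd frequencies.

Since $q_0''+4q_0=74$ on the circle, $q_0/r^4\in\mathcal H_2$ is an eigenfunction. Its orthogonal complement is $\mathcal H_2^0$, which is therefore invariant. All frequencies in $\mathcal H_2^0$ have modulus at least two, so $\mathcal T$ is nonpositive there too. On both spaces, $\|\mathcal T^jR_\gamma f\|\le\gamma^{-1}\|\mathcal T^jf\|$ for all $j\geq0$. Ellipticity and Sobolev embedding give the bound.

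(iii) Let $-\nu_k$ be the distinct eigenvalues of $\mathcal T$ on $\mathcal H_1$. The spectral theorem and the Cauchy–Schwarz inequality give the expansion, with $\sum(1+\nu_k)|a_k|<\infty$.

On the circle, $q_0f_*$ has only first and third harmonics, and the third is $\frac{35}4(\cos3\theta+\sin3\theta)$. By (3.2), the third harmonic of $f_*$ is $\frac{10}{49}(\cos3\theta+\sin3\theta)$. Therefore
$$\sum_k a_k\nu_k=-\tfrac12\langle q_0f_*(f_*''+f_*)\rangle=4\cdot\tfrac{35}4\cdot\tfrac{10}{49}\neq0.\qquad∎$$

Now fix $n\ge1$, numbers $h_1,\dots,h_n\in[1,1.1]$ and a vector $\kappa\in\mathbb R^n$. Write $x=(y,z)\in\mathbb R^2\times\mathbb R^n$ and $\bar z=n^{-1/2}\sum z_j$. For $0<\varepsilon\le1/100$, consider the dynamic with
$$\begin{gathered}M=\operatorname{diag}(\varepsilon A,h_1,\dots,h_n),\qquad q=q_0(y)+y_2\bar z+|z|^2,\\ D=(\partial_{y_1}+\varepsilon\kappa\cdot\nabla_z)^2+\partial_{y_2}^2+\varepsilon^2\Delta_z.\end{gathered}\tag{3.3}$$
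The operator $D$ is elliptic and $\frac12|x|^2\le q\le37|x|^2$, so this is a power-law dynamic of dimension $n+2$.

We put $\tau=\varepsilon\beta$, and usually drop the index $\beta$. Then
$$\begin{gathered}\mathcal L=\mathcal L^\circ+\tau b\cdot\nabla_y+\varepsilon q\,(\kappa\cdot\nabla_z)\partial_{y_1}+\tfrac12\varepsilon^2q\big((\kappa\cdot\nabla_z)^2+\Delta_z\big),\\ \mathcal L^\circ=\tfrac12q\Delta_y-\beta\sum_jh_jz_j\partial_{z_j}.\end{gathered}\tag{3.4}$$
We also write $\bar h=\sum h_jz_j^2/|z|^2\in[1,1.1]$.

In Sections 3–5, pointwise estimates are made on the unit sphere unless stated otherwise. Constants do not depend on $\varepsilon$, or on $\beta$ within the stated range. All constants, and all smallness conditions on $\varepsilon$, are uniform for $\kappa$ in a bounded set.

We record one consequence of ellipticity. In the variables $(y,\hat z)$ with $\hat z=z/\varepsilon$, the operator $D$ becomes an elliptic operator $\hat D$ that does not depend on $\varepsilon$, and
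$$\mathcal L=\tfrac12q(y,\varepsilon\hat z)\hat D+\beta\mathcal B,\qquad\mathcal B=\varepsilon b\cdot\nabla_y-\sum_jh_j\hat z_j\partial_{\hat z_j}.\tag{3.5}$$
Use $\theta$ and $\zeta=\hat z/|y|$ as coordinates on the part $y\neq0$ of the sphere. On $\{|\zeta|\le2R\}$, the operator is elliptic and smooth in the parameters, up to and including $\varepsilon=0$ and $\beta=0$. Its Dirichlet heat kernel is positive in the interior and continuous in the parameters. By compactness, the transition kernel $P_t$ of the diffusion on the sphere satisfies
$$P_1(x,\cdot)\ge c_R\,\mathbf 1_{\{|\zeta|\le R\}}\,d\theta\,d\zeta\qquad\text{whenever }|\zeta(x)|\le R,\tag{3.6}$$
uniformly in $\varepsilon$ and in bounded $\beta$.

Fix a smooth function $0\le\chi\le1$ on the sphere, equal to $1$ for $|z|\le\frac12$ and to $0$ for $|z|\ge\frac34$. Write $[f]=\mu(\chi f)$. Since $\mathcal L\log|y|=\tau q_0\psi_*$, the quantity to compute is
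$$N=[q_0\psi_*].$$
Its leading term and its errors will be expressed by
$$F_\kappa(\beta)=-48\langle W^2\rangle-\frac{12}{\sqrt n}\sum_{j=1}^n\kappa_j\frac{G(h_j\beta)}\beta,\qquad\omega_p=\mu\big((\varepsilon+\tau+|z|)^p\big)+\beta\,\mu(|z|\ge\tfrac12).\tag{3.7}$$

**Theorem 2.** *Let $0<\tau\le1$.*

*(i) $|N|\le C(1+1/\beta)\,\omega_2$.*

*(ii) If $\beta\ge1$, then $N=\tau^2F_\kappa(\beta)+O(\omega_3)$.*

*Proof.* We use freely that $\omega_{p+1}\le3\omega_p$ and $(\varepsilon+\tau)\omega_p\le2\omega_{p+1}$. Each error constant below is at most proportional to a fixed $C^k$ norm of the test function. By Lemma 1(ii), we may therefore apply the estimates to functions built from $R_\gamma f$.

Let $f$ be a monomial of degree $k\le2$ in $z$ times a function in $\mathcal H_k$. The difference $\mathcal L(\chi f)-\chi\mathcal Lf$ is $O(1+\beta)$ and vanishes for $|z|<\frac12$. Since $\mu(\mathcal L(\chi f))=0$, we get
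$$[\mathcal Lf]=O(\omega_3).\tag{3.8}$$

*Step 1: degree zero.* For $\psi\in\mathcal H_2^0$, choose $\phi\in\mathcal H_0$ with $\phi''=2\psi$ on the circle. Put $\psi^\sharp=(w+2)\phi'/r^2\in\mathcal H_2$. Integration by parts gives $\langle\psi^\sharp\rangle=-2\langle W\psi\rangle$. By (3.1), and by (3.8) for $\phi$,
$$[q\psi]=-\tau[q_0\psi^\sharp]+O(\omega_3).\tag{3.9}$$
In particular, $[q\psi]$ and $[q_0\psi]$ are $O(\omega_1)$.

For any $g\in\mathcal H_2$, the function $g-6\langle g\rangle/q_0$ lies in $\mathcal H_2^0$. Hence $[q_0g]=6\langle g\rangle+O(\omega_1)$. Using this for $g=\psi^\sharp$ in (3.9) gives
$$[q\psi]=12\tau\langle W\psi\rangle+O(\omega_2),\qquad\psi\in\mathcal H_2^0.\tag{3.10}$$

*Step 2: degree one.* Let $f\in\mathcal H_1$ and $g=R_{h_j\beta}f$. Applying (3.8) to $gz_j$ gives
$$[fz_j]=\tfrac12[(q-q_0)z_j\Delta g]+\varepsilon\kappa_j[q\,\partial_{y_1}g]+\tau[z_j\,b\cdot\nabla g]+O(\omega_3/\beta).\tag{3.11}$$
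On the circle, $\partial_{y_1}g=-(g\sin\theta)'$, so $\partial_{y_1}g\in\mathcal H_2^0$. By Step 1, every term on the right of (3.11) is $O(\omega_2/\beta)$. Thus
$$[fz_j]=O(\omega_2/\beta),\qquad f\in\mathcal H_1.\tag{3.12}$$
Since $q_0=q-y_2\bar z-|z|^2$, it follows from (3.10) and (3.12) that
$$[q_0\psi]=12\tau\langle W\psi\rangle+O\big((1+1/\beta)\omega_2\big),\qquad\psi\in\mathcal H_2^0.\tag{3.13}$$
As $\langle Ww\rangle=0$, this proves (i). From now on let $\beta\ge1$.

*Step 3: degree two.* Let $f\in\mathcal H_2^0$ and $g=R_{(h_i+h_j)\beta}f\in\mathcal H_2^0$. Applying (3.8) to $gz_iz_j$ gives
$$[fz_iz_j]=\varepsilon[q_0\,\partial_{y_1}g\,(\kappa_iz_j+\kappa_jz_i)]+\varepsilon^2(\kappa_i\kappa_j+\delta_{ij})[qg]+O(\omega_3).$$
The first bracket on the right is $O(\omega_2)$ by (3.12). The second is $O(\omega_1)$ by Step 1. Hence
$$[fz_iz_j]=O(\omega_3),\qquad f\in\mathcal H_2^0.\tag{3.14}$$

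*Step 4: conclusion.* Return to (3.11) with $f=f_*$. We have $y_2\Delta g\in\mathcal H_2^0$, because $\langle(g''+g)\sin\theta\rangle=0$. So the first term is $O(\omega_3)$ by (3.14). The third term is $O(\omega_3)$ by (3.12). For the second term, use (3.10) and
$$\langle W\partial_{y_1}g\rangle=\langle wg\sin\theta\rangle=G(h_j\beta).$$
We obtain
$$[f_*z_j]=12\varepsilon\tau\kappa_jG(h_j\beta)+O(\omega_3).$$

Next, $\psi_*^\sharp=2(w+2)W/r^2$ lies in $\mathcal H_2^0$, and $\langle W\psi_*^\sharp\rangle=4\langle W^2\rangle$. By (3.9) and (3.13),
$$[q\psi_*]=-48\tau^2\langle W^2\rangle+O(\omega_3).$$
Finally, $N=[q\psi_*]-[f_*\bar z]-[\psi_*|z|^2]$, and the last term is $O(\omega_3)$ by (3.14). Since $\varepsilon=\tau/\beta$, this proves (ii). ∎

**Remark 1.** By Lemma 1(i), the planar dynamic $(A,I,q_0)$ is ergodic at every learning rate. So the assumption $d\ge3$ in Theorem 1(ii) is needed.

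## 4 Lyapunov exponent: small learning rates

In this section we treat $\beta\ge1000$. In this range $z$ has size $\varepsilon$ under $\mu$, and Theorem 2 determines the exponent.

**Theorem 3.** *The exponent of the dynamic (3.3) has the following properties.*

*(i) $\lambda(\beta)=\tau^3F_\kappa(\beta)+O(\tau^4)$ for $1000\le\beta\le1/\varepsilon$.*

*(ii) Given $\tau_0>0$, if $\varepsilon$ is small enough, then $\lambda(\beta)<0$ for all $\beta\ge\tau_0/\varepsilon$.*

*(iii) On each compact interval $I\subset[1000,\infty)$, we have $\lambda(\beta)/(\varepsilon\beta)^3\to F_\kappa(\beta)$ in $C^2(I)$ as $\varepsilon\to0$.*

*Proof.* Let $V_p=|z|^p/|x|^p$ for $p\in\{2,4,\dots,22\}$. Direct differentiation gives
$$(\mathcal L^\circ+\tau b\cdot\nabla_y)V_p=-pV_p\Big(q+\big(\beta\bar h-\tfrac{p+2}2q\big)|y|^2+\tau\,b\cdot y\Big).$$
We have $|b\cdot y|\le50|y|^2$, $\tau\le\beta/100$ and $\frac{p+2}2q\le444$. So the right side is at most $-pqV_p\le-V_p$ when $\beta\geq1000$. The other terms of (3.4) contribute $O(\varepsilon|z|^{p-1}+\varepsilon^2|z|^{p-2})$. By Young's inequality,
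$$\mathcal LV_p\le-\tfrac12V_p+C\varepsilon^p,\qquad\text{and hence}\qquad\mu(|z|^p)\le C\varepsilon^p,\tag{4.1}$$
for all $\beta\ge1000$. In particular, $\mu(|z|\ge\frac12)=O(\varepsilon^{22})$.

(i) By (4.1), $\omega_3=O(\tau^3)$. Taking $\Phi=\chi\log|y|+(1-\chi)\log|x|$ in (2.3) gives $\lambda=\tau N+O(\varepsilon^{21})$. Now apply Theorem 2(ii).

(ii) Let $P$ be the positive definite solution of $A^TP+PA=I$. The form $V=y^TPy+|z|^2$ satisfies $\mathcal LV\le C-\tau$. By (2.5), there is a constant $\tau_1$ such that $\lambda<0$ whenever $\tau\ge\tau_1$.

For $\tau\in[\tau_0,\tau_1]$, take $\Phi=\chi(\log|y|+u_\tau)+(1-\chi)\log|x|$. By Lemma 1(i) and $q_0\ge|y|^2$,
$$\mathcal L\Phi\le\tau\ell(\tau)+C|z|+C\beta\mathbf 1_{\{|z|\ge1/2\}}.$$
By (4.1), $\lambda\le\tau\ell(\tau)+O(\varepsilon)$. For small $\varepsilon$, this is negative on all of $[\tau_0,\tau_1]$.

(iii) We need bounds on derivatives that are uniform in $\varepsilon$.

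**Lemma 2.** *$\|\lambda\|_{C^{10}(I)}\le C$ for all small $\varepsilon$.*

*Proof of Lemma 2.* We use Harris' theorem in the form of [7]. Suppose that a Markov kernel $Q$ satisfies $QV\le aV+K$, with $V\ge0$ and $a<1$. Suppose also that $Q(x,\cdot)\ge c\pi$ on $\{V\le R\}$, for a probability $\pi$ and some $R>2K/(1-a)$. Then its invariant probability $\mu$ satisfies
$$|Q^kf-\mu(f)|\le C\rho^k(1+V)\qquad\text{whenever }|f|\le1+V,$$
where $C$ and $\rho<1$ depend only on $a,K,c,R$.

By (4.1) and (3.6), this applies to $Q=P_1$ and $V=\varepsilon^{-p}V_p$, uniformly for $\beta\in I$ and small $\varepsilon$. Put $U=1+|z|/(\varepsilon|x|)$. Let $f$ be smooth with $|f|\le U^p$, where $p\in\{2,4,\dots,20\}$. Then $u=\int_0^\infty(P_tf-\mu(f))\,dt$ is smooth and satisfies
$$\mathcal Lu=\mu(f)-f,\qquad|u|\le CU^p.$$

Fix $x$ on the sphere. In the variables $(y,\hat z)$ of (3.5), consider the ball of radius $1/(2U(x))$ about $x$. On this ball, $\mathcal L$ is uniformly elliptic and its leading coefficients are uniformly Lipschitz. Its drift and the weight $U$ are both $O(U(x))$. After rescaling to the unit ball, the drift is bounded. The interior estimate [5, Theorem 9.11] and Sobolev embedding then give $|\nabla_{y,\hat z}u(x)|\le CU(x)^{p+1}$. So the function $S_\beta f:=\mathcal Bu$ satisfies
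$$|S_\beta f|\le CU^{p+2}.\tag{4.2}$$

The identity $\mu_{\beta+s}(\mathcal L_\beta u+s\mathcal Bu)=0$ says that
$$\mu_{\beta+s}(f)=\mu_\beta(f)+s\,\mu_{\beta+s}(S_\beta f).$$
Iterating it gives $\partial_\beta^k\mu_\beta(f)=k!\,\mu_\beta(S_\beta^kf)$. For $|f|\le1$ and $k\le10$, (4.2) and (4.1) bound this by $C\mu_\beta(U^{22})\le C$.

Finally, $\lambda=\mu_\beta(\frac12qD\log|x|)+\beta\mu_\beta(\mathcal B\log|x|)$. Both integrands are independent of $\beta$ and bounded uniformly in $\varepsilon$. This proves Lemma 2.

Now let $e(\beta)=\lambda(\beta)-(\varepsilon\beta)^3F_\kappa(\beta)$. By (i), Lemma 2 and the interpolation inequality on an interval,
$$\|e\|_{C^2(I)}\le C\|e\|_{C^0(I)}^{4/5}\|e\|_{C^{10}(I)}^{1/5}=O(\varepsilon^{16/5})=o(\varepsilon^3).$$
This proves (iii). ∎

## 5 Lyapunov exponent: large learning rates

In this section we rule out unwanted transitions for $\beta\le1000$. As $\beta$ decreases, the moments of $z/\varepsilon$ cease to be bounded, and the error in Theorem 2 can exceed the main term. However, the excursions that cause the error also make a positive contribution to the exponent. We show that this contribution is larger than the error. A similar competition between a power series and rare excursions occurs for the matrix products of Derrida and Hilhorst [4].

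**Theorem 4.** *Suppose that $F_\kappa\ge\delta>0$ on $[1,1000]$. If $\varepsilon$ is small enough, then $\lambda(\beta)>0$ for all $0<\beta\le1000$.*

*Proof.* Put $m_p=\varepsilon^p+\mu(|z|^p)$. In the present range, $\tau\le1000\varepsilon$ and $\omega_p\le Cm_p$. We first compare these moments with the mass of the excursions.

**Lemma 3.** *There are constants $\beta_*\in(1,1000)$ and $r_*\in(0,\frac14)$ such that, for small $\varepsilon$, the mass $\sigma=\mu(|z|\ge r_*)$ satisfies*

*(a) $m_{7/3}\le C(\varepsilon^{7/3}+\sigma)$ if $\beta_*\le\beta\le1000$;*

*(b) $m_{8/3}\le C\sigma$ if $0<\beta\le\beta_*$.*

*Proof of Lemma 3.* The top eigenvalue of $\frac12q_0(\partial_\theta^2+p^2)$ on the circle is
$$\Lambda_p=\max_g\frac{\langle p^2g^2-g'^2\rangle}{2\langle g^2/q_0\rangle}.$$
It has a smooth positive eigenfunction $g_p$. The ratio $\Lambda_p/p^2$ is nondecreasing in $p$ and lies in $[3,18]$. So $\gamma_p=\Lambda_p/p$ satisfies $\gamma_{8/3}\ge\frac87\gamma_{7/3}$. We can therefore choose $\beta_*\in(7,48)$ with
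$$\gamma_{7/3}<\beta_*<\gamma_{8/3}/1.1.$$

Take $p=7/3$ in case (a) and $p=8/3$ in case (b). On $\{|z|\le\frac12\}$, the function $V=g_p(\theta)|z|^p/|y|^p$ is $C^2$ and comparable to $|z|^p$. By (3.4), it satisfies
$$\mathcal LV=p\big(\gamma_p\,q/q_0-\beta\bar h\big)V+O(\varepsilon|z|^{p-1}+\varepsilon^2|z|^{p-2}).\tag{5.1}$$
Since $q/q_0=1+O(|z|)$, we can choose $r_*$ so that, for $|z|\le r_*$, the coefficient of $V$ is at most $-c$ in case (a) and at least $c$ in case (b). Let $\chi_*$ be a smooth cutoff, equal to $1$ for $|z|\le r_*$ and to $0$ for $|z|\ge2r_*$.

In case (a), Young's inequality gives
$$\mathcal L(\chi_*V)\le-c|z|^p+C\varepsilon^p+C\mathbf 1_{\{|z|\ge r_*\}}.$$
Integrating against $\mu$ proves (a).

In case (b), (5.1) gives a constant $L$ such that $\mathcal LV\ge cV$ wherever $V\ge L\varepsilon^p$ and $|z|\le r_*$. Take a smooth convex function $\varphi$ that vanishes on $[0,1]$ and has slope $1$ on $[2,\infty)$. Put $\tilde V=L\varepsilon^p\varphi\big(V/(L\varepsilon^p)\big)$. By convexity,
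$$\mathcal L\tilde V\ge cV\mathbf 1_{\{V\ge2L\varepsilon^p\}}\qquad\text{for }|z|\le r_*.$$
For small $\varepsilon$, the difference $\tilde V-V$ is a constant of size $O(\varepsilon^p)$ on $\{r_*\le|z|\le2r_*\}$. So the identity $\mu(\mathcal L(\chi_*\tilde V))=0$ gives a constant $L'$ with
$$\mu\big(|z|^p\mathbf 1_{\{|z|\ge L'\varepsilon\}}\big)\le C\sigma.\tag{5.2}$$

By (3.6) with $R$ large, the diffusion started at any point with $|z|<L'\varepsilon$ lies in $\{|z|\ge L'\varepsilon\}$ at time one with probability at least $c$. By invariance, $\mu(|z|\ge L'\varepsilon)\ge c/(1+c)$. So (5.2) implies $\varepsilon^p\le C\sigma$. Together with (5.2), this proves (b) and completes the proof of Lemma 3.

We now bound the exponent from below. Put
$$s=\frac{2400\,|y|^2}{|z|^2},\qquad\Phi=\log|y|+\frac12\int_s^\infty\frac{e^{-u}}u\,du.$$
The integral plus $\log s$ is an entire function of $s$, so $\Phi$ extends smoothly across $y=0$. At $z=0$, the integral vanishes to infinite order. Thus $\Phi$ is logarithmic. Differentiation gives
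$$\mathcal L^\circ\Phi=e^{-s}\big(2400\,q/|z|^2-\beta\bar h\big)\ge100\,e^{-s}\ge c\,\mathbf 1_{\{|z|\ge r_*\}}.$$
The coefficients of $\mathcal L-\mathcal L^\circ$ are $O(\varepsilon)$, and $\Phi-\log|y|$ is flat at $z=0$. Hence $(\mathcal L-\mathcal L^\circ)\Phi=\tau\chi q_0\psi_*+O(\varepsilon|z|^3)$. By (2.3),
$$\lambda\ge c\sigma+\tau N-C\varepsilon m_3.\tag{5.3}$$

For $\beta_*\le\beta\le1000$, combine (5.3) with Theorem 2(ii), the inequality $m_3\le m_{7/3}$, and Lemma 3(a). For small $\varepsilon$ we get
$$\lambda\ge(c-C\varepsilon)\sigma+\delta\varepsilon^3-C\varepsilon^{10/3}>0.$$

For $0<\beta\le\beta_*$, note that $\tau(1+1/\beta)\le C\varepsilon$. Theorem 2(i), Young's inequality and Lemma 3(b) give
$$|\tau N|+\varepsilon m_3\le C\varepsilon m_2\le C\varepsilon^{1/3}m_{8/3}\le C\varepsilon^{1/3}\sigma.$$
Since $\sigma>0$, (5.3) gives $\lambda\ge(c-C\varepsilon^{1/3})\sigma>0$ for small $\varepsilon$. ∎

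## 6 Phase diagram: exact realization

In this section we prove the converse of Theorem 1(ii).

**Theorem 5.** *(i) Let $m\geq1$ and $0<\eta_1<\dots<\eta_m$. Label each interval $(\eta_i,\eta_{i+1})$ "ergodic" or "transient" in any way. Then there is a power-law dynamic (2.2), of some dimension $d\ge3$, which is*

- *ergodic for every $\eta<\eta_1$ and transient for every $\eta>\eta_m$;*
- *null recurrent at each $\eta_i$;*
- *of the labelled type at every point of each interval $(\eta_i,\eta_{i+1})$.*

*(ii) Given any $n\geq1$ distinct learning rates, each labelled "ergodic" or "transient", there is a power-law dynamic of dimension $n+2$ that has the labelled type at each of them.*

*Proof.* We first show that $F_\kappa$ can take almost any shape. Let $\mathcal X$ be the Banach space of $C^2$ functions $f$ on $[1,\infty)$ such that $(\beta\partial_\beta)^jf\to0$ at infinity for $j=0,1,2$. Its norm is $\|f\|=\max_{j\le2}\sup|(\beta\partial_\beta)^jf|$. We write $\|f\|_I$ when the supremum is restricted to an interval $I$.

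**Lemma 4.** *The functions $\beta\mapsto G(h\beta)/\beta$, for $h\in[1,1.1]$, span a dense subspace of $\mathcal X$.*

*Proof of Lemma 4.* Let $\Xi$ be a continuous linear functional that annihilates them. We can write $\Xi(f)=\sum_{j\le2}\int(\beta\partial_\beta)^jf\,d\pi_j$ with finite signed measures $\pi_j$. By Lemma 1(iii),
$$h\,\frac{G(h\beta)}\beta=\beta^{-2}\sum_{k\geq0}a_k\frac{h\beta}{h\beta+\nu_k}.$$
For $\operatorname{Re}h>0$, each fraction has modulus at most one, and its $\beta\partial_\beta$-derivatives are fixed polynomials in the fraction itself. So the value of $\Xi$ on this function is holomorphic in $h$, and hence vanishes for all $h>0$. Applying $h\partial_h$ gives
$$\Xi\Big(\beta^{-2}\sum_{k\ge1}a_k\frac{\nu_kh\beta}{(h\beta+\nu_k)^2}\Big)=0,\qquad h>0.$$
Integrate against $h^{-is}\,dh/h$, with $s$ real. Fubini's theorem and Euler's beta integral give
$$\frac{\pi s}{\sinh\pi s}\Big(\sum_{k\ge1}a_k\nu_k^{-is}\Big)\,\Xi(\beta^{-2+is})=0.$$

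By Lemma 1(iii), the series is the Fourier transform of a nonzero finite measure. So it is nonzero on some interval of $s$. The function $u\mapsto\Xi(\beta^{-u})$ is holomorphic for $\operatorname{Re}u>0$ and vanishes on a segment. It therefore vanishes identically.

In particular, $\Xi$ annihilates the polynomials in $1/\beta$ without constant term. These are dense in $\mathcal X$. Indeed, functions of bounded support are dense, and the $C^2$ Weierstrass theorem applies to them in the variable $1/\beta\in[0,1]$. Thus $\Xi=0$, which proves Lemma 4.

Multiplying $M$ by $s>0$ replaces $\lambda(\beta)$ by $\lambda(s\beta)$. In both parts we may therefore assume that the reciprocals $\beta_i$ of the given learning rates exceed $1000$.

(i) Choose a smooth function $F_*$ on $[1,\infty)$ with the following properties.

- It equals $-48\langle W^2\rangle<0$ for large $\beta$.
- It is negative where ergodicity is required and positive where transience is required.
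- Its zeros are exactly the $\beta_i$. They have order one where the sign changes, and order two elsewhere.

In particular, $F_*>0$ on $[1,1000]$. Put $I=[1000,\beta_1+1]$, which contains all the zeros in its interior. For a function $f$, let $Jf\in\mathbb R^l$ list the values $f(\beta_i)$, together with the derivatives $f'(\beta_i)$ at the double zeros.

Choose $\delta>0$ so small that $|F_*|\ge3\delta$ outside $I$, and that
$$Jf=0\ \text{ and }\ \|f-F_*\|_I\le3\delta\quad\Longrightarrow\quad\operatorname{sign}f=\operatorname{sign}F_*\ \text{ on }I.\tag{6.1}$$
This is possible because, for small $\delta$, $f'$ keeps its sign near each simple zero and $f''$ keeps its sign near each double zero. Away from the zeros, $|F_*|$ is bounded below.

The map $J:\mathcal X\to\mathbb R^l$ is continuous and onto. So it has a linear right inverse with values in the dense span of Lemma 4. Approximate $F_*+48\langle W^2\rangle\in\mathcal X$ from this span, and use the right inverse to correct the value of $J$. Only finitely many numbers $h_1,\dots,h_n$ are involved. We obtain a closed ball $B\subset\mathbb R^l$ about $0$ and an affine map $\alpha\mapsto\kappa(\alpha)\in\mathbb R^n$ such that
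$$JF_{\kappa(\alpha)}=\alpha,\qquad\|F_{\kappa(\alpha)}-F_*\|\le2\delta,\qquad\alpha\in B.$$

Let $f_{\varepsilon,\alpha}(\beta)=\lambda(\beta)/(\varepsilon\beta)^3$, where $\lambda$ is the exponent of (3.3) with $\kappa=\kappa(\alpha)$. By Theorem 3(iii), $f_{\varepsilon,\alpha}\to F_{\kappa(\alpha)}$ in $C^2(I)$, uniformly in $\alpha\in B$. The map $\alpha\mapsto\alpha-Jf_{\varepsilon,\alpha}$ is continuous, because $\lambda$ is jointly analytic. For small $\varepsilon$ it sends $B$ into itself. Brouwer's theorem gives $\alpha\in B$ with $Jf_{\varepsilon,\alpha}=0$.

We check the sign of $\lambda$ for this $\alpha$, when $\varepsilon$ is small enough.

- On $I$, it has the required sign by (6.1).
- On $(0,1000]$, it is positive by Theorem 4, since $F_{\kappa(\alpha)}\ge\delta$ on $[1,1000]$.
- To the right of $I$, we have $F_{\kappa(\alpha)}\le-\delta$. Theorem 3(i) gives $\lambda\le\tau^3(-\delta+C\tau)<0$ for $\tau\le\tau_0:=\min(1,\delta/(2C))$. Theorem 3(ii) gives $\lambda<0$ for $\tau\ge\tau_0$.

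Assertion (i) now follows from Theorem 1(i).

(ii) By Lemma 4, the vectors $(G(h\beta_i)/\beta_i)_{i\le n}$, for $h\in[1,1.1]$, span $\mathbb R^n$. Choose $h_1,\dots,h_n$ that give a basis. Then choose $\kappa$ so that $F_\kappa(\beta_i)=-1$ for the ergodic labels and $F_\kappa(\beta_i)=1$ for the transient ones. For small $\varepsilon$, Theorems 3(i) and 1(i) give the result. ∎

**Remark 2.** (i) Theorems 1(ii) and 5(i) together give the description of the ergodic sets stated in the introduction. For example, one dynamic is ergodic exactly for $\eta\in(0,1)\cup(2,3)$. Another is ergodic for every $\eta<2$ except $\eta=1$.

(ii) By (2.4), some positive moment of $|v_t|$ stays bounded at each ergodic learning rate. None does at a transient one. So the asymptotic tail index, as defined in [8], need not be monotone in $\eta$.

(iii) The proof gives no bound on the dimension in Theorem 5(i). The examples are ill conditioned, and they use the freedom in [1] to choose the three matrices independently. We do not claim that they arise from a data set.

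## 7 Phase diagram: from continuous to discrete

In this section we return to the recursion (2.1), where $\eta$ sets the step length as well as the noise level.

**Theorem 6.** *Let $K_e$ and $K_t$ be disjoint compact subsets of $(0,\infty)$. There are positive definite matrices $H,\Sigma_g,\Sigma_H$ such that the chain (2.1) is geometrically ergodic for every $\eta\in K_e$ and transient for every $\eta\in K_t$.*

*Proof.* The two sets are at positive distance. So finitely many points outside them cut $(0,\infty)$ into intervals that each meet at most one of the sets, with the first and the last meeting neither. Theorem 5(i) gives matrices with $\lambda(1/\eta)<0$ on $K_e$ and $\lambda(1/\eta)>0$ on $K_t$.

Take $V=e^{a\Phi_\beta}$ from (2.4), which is homogeneous of degree $a$. By compactness, $a$, $c$, $R\geq1$ and the $C^3$ bounds for $\Phi_\beta$ on the sphere can be chosen uniformly on each of the two sets.

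Consider (2.1) with the matrices $\delta H$, $\delta\Sigma_g$ and $\Sigma_H$, where $\delta>0$ is small. Given $v_0=x$ with $|x|\ge R$, the vector $Y=(v_1-x)/|x|$ is Gaussian. Its mean is $O(\delta)$, and its covariance lies between $c\delta I$ and $C\delta I$.

On $\{|Y|\le\frac12\}$ we use Taylor's formula with third order remainder. On the complement, the density of $Y$ is at most $C\delta^{-d/2}e^{-c|Y|^2/\delta}$. Since $|a|<1$, the function $V$ is locally integrable and grows at most linearly. So the complement contributes $O(\delta^2)V(x)$. For small $\delta$ we obtain
$$\mathbb E_xV(v_1)=V(x)+\delta\eta^2\mathcal A_\beta V(x)+O(\delta^{3/2})V(x)\le(1-c\delta)V(x),\qquad|x|\ge R.\tag{7.1}$$

The chain has a continuous positive transition density. It is therefore irreducible and aperiodic, and compact sets are small.

For $\eta\in K_e$ we have $a>0$, so $V\to\infty$ at infinity, and $\mathbb E_xV(v_1)$ is bounded for $|x|\le R$. Then (7.1) is the geometric drift condition, which gives geometric ergodicity [16, Theorem 15.0.1].

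For $\eta\in K_t$ we have $a<0$. Put $V_*=\inf_{0<|x|\le R}V(x)>0$. By (7.1), $\min(V(v_k),V_*)$ is a supermartingale. From $x$, the chain therefore reaches the ball $\{|x|\le R\}$ with probability at most $V(x)/V_*$. This is less than one for all large $x$, so the chain is transient. ∎

## References

1. W. Chen, W. Du, Z.-M. Ma, Q. Meng. Power-law dynamic arising from machine learning. arXiv preprint, June 2023.
2. E. Damek, S. Mentemeier. Analysing heavy-tail properties of stochastic gradient descent by means of stochastic recurrence equations. arXiv:2403.13868.
3. R. D. DeBlassie. Scale-invariant diffusions: transience and non-polar points. *Bernoulli* 5 (1999), 589–614.
4. B. Derrida, H. J. Hilhorst. Singular behaviour of certain infinite products of random 2×2 matrices. *J. Phys. A* 16 (1983), 2641–2654.
5. D. Gilbarg, N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer, 1983.
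6. M. Gürbüzbalaban, U. Şimşekli, L. Zhu. The heavy-tail phenomenon in SGD. ICML, 2021.
7. M. Hairer, J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Progr. Probab.* 63 (2011), 109–117.
8. Z. Jiao, M. Keller-Ressel. Emergence of heavy tails in homogenized stochastic gradient descent. arXiv:2402.01382.
9. R. Z. Khasminskii. Necessary and sufficient conditions for the asymptotic stability of linear stochastic systems. *Theory Probab. Appl.* 12 (1967), 144–147.
10. R. Z. Khasminskii. *Stochastic Stability of Differential Equations*, 2nd ed. Springer, 2012.
11. S. D. Lawley, J. C. Mattingly, M. C. Reed. Sensitivity to switching rates in stochastically switched ODEs. *Commun. Math. Sci.* 12 (2014), 1343–1352.
12. Q. Li, C. Tai, W. E. Stochastic modified equations and adaptive stochastic gradient algorithms. ICML, 2017.
13. K. Mallick, P. Marcq. Noise-induced reentrant transition of the stochastic Duffing oscillator. arXiv:cond-mat/0403039.
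14. Q. Meng, S. Gong, W. Chen, Z.-M. Ma, T.-Y. Liu. Dynamic of stochastic gradient descent with state-dependent noise. arXiv:2006.13719.
15. A. Meterez, P. A. Nair, D. Morwani, C. Pehlevan, S. Kakade, A. Damian. A defense of the quadratic model. arXiv:2607.21716.
16. S. Meyn, R. L. Tweedie. *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.
17. H. Risken. *The Fokker–Planck Equation*, 2nd ed. Springer, 1989.
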